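# THE BEST POSSIBLE ORDER OF THE STEEPEST DESCENT METHOD IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan's stepsize makes the steepest descent method monotone and minimizes a strictly convex quadratic function of two variables in three iterations. We determine how fast the method can be when the function is not quadratic. We consider smooth, strongly convex functions of two variables whose Hessian at the minimizer has distinct eigenvalues. The stepsize may be any deterministic function of the values and gradients on the current and all previous search lines. We prove that the supremum of the R-orders per iteration that such stepsizes can guarantee is $(3+\sqrt5)/2=2.618\ldots$. It is approached by a family of monotone, globally convergent algorithms, which use one exact line search and a fixed number of further evaluations per iteration. The simplest has order at least $(1+\sqrt{13})/2=2.302\ldots$. Conversely, for every stepsize rule, monotone or not, we construct an analytic function in this class on which no order above $(3+\sqrt5)/2$ is attained.

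*Mathematics subject classification:* 65K05, 90C25, 90C60.

*Key words:* Steepest descent, Line search, Order of convergence, Lower bound.

## 1. Introduction

The steepest descent method of Cauchy (1847) minimizes a function $f$ by the iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k). \tag{1.1}$$

Its only freedom is the choice of a point on the search line

$$L_k=\{x_k-\alpha g_k:\ \alpha\in\mathbb R\}. \tag{1.2}$$

If the point of least function value is chosen, the convergence is in general only linear (Akaike, 1959). Other choices can be much faster. We say that the iterates converge to the minimizer $x^*$ with R-order at least $p>1$ if they reach $x^*$, or if

$$\|x_k-x^*\|\le \exp(-c\,p^k) \tag{1.3}$$

for some $c>0$ and all large $k$.

For convex quadratics in two variables, Barzilai and Borwein (1988) obtained the R-order $\sqrt2$, apart from exceptional initial data, with a nonmonotone stepsize. Yuan (2006) found a monotone stepsize which, placed between two exact line searches, solves such a problem exactly. His idea is to choose the point of $L_k$ whose own search line passes through the minimizer.

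Related stepsizes were studied by Dai and Yuan (2005) and by Huang, Dai and Liu (2021). Xie et al. (2026) obtain termination in five steps for three variables, and the limited memory method of Fletcher (2012) terminates in $2n-1$ steps for $n$ variables when enough gradients are stored. Gu (2026) proves estimates of the form (1.3) for the cyclic steepest descent method in any dimension, for long enough cycles and almost all initial points.

All these results concern quadratic functions. Yuan (2006) also proposed a line search condition that extends his stepsize to general functions, but did not analyse its speed. It is natural to ask what takes the place of finite termination for such functions, and how much a better line search could gain.

By a *stepsize rule* we mean any deterministic way of choosing $\alpha_k\in\mathbb R$ from $x_1$ and the restrictions of $f$ and $\nabla f$ to $L_1,\dots,L_k$. This covers all the stepsizes mentioned above, exact and inexact line searches, and rules with unlimited memory. We call $f$ *admissible* if $f\in C^\infty(\mathbb R^2)$ is strongly convex and $\nabla^2f(x^*)$ has distinct eigenvalues. Put

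$$\varphi=\frac{1+\sqrt5}{2},\qquad \theta=\varphi^2=\frac{3+\sqrt5}{2}. \tag{1.4}$$

We show that every R-order below $\theta$ can be guaranteed on all admissible functions by a monotone rule, and that no rule can guarantee an order above $\theta$. In particular, stepsizes alone can give a higher order per iteration than that of Newton's method. We are not aware of an earlier result of either kind.

Three ideas are borrowed. Aiming the next search line at the minimizer is due to Yuan (2006). Raising the order by interpolating old data is classical (Traub, 1964). The device of adding perturbations that vanish wherever the method has looked comes from the lower bound of Brent, Winograd and Wolfe (1973) for equations in one variable. The number $\theta$ arises from a further effect in two dimensions: a steepest descent line that passes very close to $x^*$ cannot also be very accurately parallel to an eigenvector of the Hessian.

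The new stepsizes are derived and analysed in Section 2. The lower bound is proved in Section 3, and Section 4 contains some remarks.

## 2. A Stepsize of High Order

Let $f$ be admissible. Let $H=\nabla^2f(x^*)$ have eigenvalues $\lambda_1,\lambda_2$ and orthonormal eigenvectors $e_1,e_2$. We write $f_{112}$ and $f_{122}$ for the mixed third derivatives at $x^*$ in this basis. Let $t_k=g_k/\|g_k\|$, let $n_k$ be a unit normal of $L_k$, and put

$$E_k=\|x_k-x^*\|,\qquad r_k=\operatorname{dist}(x^*,L_k),\qquad \tau_k=\min_{i=1,2}|n_k^Te_i|. \tag{2.1}$$

Thus $\tau_k$ measures the angle between $L_k$ and the nearest eigenvector. Since $x_{k+1}\in L_k$, we always have $E_{k+1}\ge r_k$. The notation $A\lesssim B$ means $A\le CB$ with $C$ independent of $k$, and $A\asymp B$ means $A\lesssim B\lesssim A$.

**Lemma 2.1.** *If $E_k>0$ is small enough, then*

$$\tau_k\lesssim E_k+r_k/E_k. \tag{2.2}$$

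*If moreover $f_{112}f_{122}\ne0$, then*

$$E_k\lesssim \tau_k+r_k/E_k. \tag{2.3}$$

*Proof.* Write $x_k-x^*=st_k\pm r_kn_k$. Strong convexity gives $s\asymp E_k$. Expanding the identity $n_k^Tg_k=0$ about $x^*$ and dividing by $s$, we obtain

$$n_k^THt_k+\tfrac12 s\,\nabla^3f(x^*)[n_k,t_k,t_k]=O(r_k/E_k+E_k^2).$$

The first term has modulus $|\lambda_1-\lambda_2|\,|n_k^Te_1|\,|n_k^Te_2|\asymp\tau_k$, which gives (2.2). The third derivative in the second term is $\pm f_{112}+O(\tau_k)$ or $\pm f_{122}+O(\tau_k)$, which gives (2.3). $\square$

We would like to choose $x_{k+1}$ so that $g_{k+1}$ is parallel to $x_{k+1}-x^*$. As $x^*$ is unknown, we replace $f$ by a polynomial fitted on the last $q$ search lines, where $q\ge2$ is fixed.

Let $z_k$ minimize $f$ on $L_k$, and put

$$h_k=\|\nabla f(z_k)\|,\qquad z_{k,i}=z_k-ih_kt_k\quad(0\le i\le 2q-2). \tag{2.4}$$

Let $N(m)$ be the sum of squares of the coefficients of the terms of degree at least three in a polynomial $m$. The model $m_k$ is the polynomial of degree at most $2q-1$ that minimizes

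$$N(m)+\sum_{j=\max(1,k-q+1)}^{k}\left(\frac{|m(z_j)-f(z_j)|^2}{h_j^{4q}}+\sum_{i=0}^{2q-2}\frac{\|\nabla m(z_{j,i})-\nabla f(z_{j,i})\|^2}{h_j^{4q-2}}\right). \tag{2.5}$$

This is a linear least squares problem. Its solution is unique when $L_{k-1}\neq L_k$, because the data on two such lines determine a quadratic.

Let $y_k$ be the stationary point of $m_k$ nearest to $z_k$. Let $\hat x_k$ be the solution nearest to $z_k$ of

$$\det(\nabla m_k(x),\,x-y_k)=0,\qquad x\in L_k. \tag{2.6}$$

Ties are broken in any fixed way. If $f$ is quadratic, then $m_k=f$, and the solutions of (2.6) correspond to the stepsizes $1/\lambda_1$ and $1/\lambda_2$. These are the two roots found by Yuan (2006).

**Algorithm 2.1.** *(A monotone stepsize using $q$ search lines)*

*Step 0* Choose $x_1$ and $q\ge2$. Set $k=1$.

*Step 1* If $g_k=0$, stop. Compute $z_k$. If $h_k=0$, set $x_{k+1}=z_k$ and stop.

*Step 2* Evaluate $\nabla f$ at the points (2.4). If $k\ge2$, compute $m_k$, and compute $y_k$ and $\hat x_k$ if they exist.

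*Step 3* Let $\sigma_k=\min(1,\|g_k\|^{1/2})$. Set $x_{k+1}=\hat x_k$ if this point has been found and $x=\hat x_k$ satisfies

$$f(x_k)-f(x)\ge\sigma_k\,(f(x_k)-f(z_k)),\qquad |n_k^T\nabla f(x)|\ge\sigma_k\|\nabla f(x)\|. \tag{2.7}$$

Otherwise set $x_{k+1}=z_k$.

*Step 4* Increase $k$ by one and return to Step 1.

The point $z_k$ satisfies (2.7), so $x_{k+1}$ always does. Hence the method is strictly monotone, its stepsizes are positive, and consecutive lines are distinct. In the following analysis we assume that it does not stop.

The iterates lie in a compact level set. Comparing $f(z_k)$ with the value of $f$ at the point of $L_k$ nearest to $x^*$ gives

$$h_k\asymp\|z_k-x^*\|\asymp r_k. \tag{2.8}$$

By (2.8), the Taylor polynomial of degree $2q-1$ of $f$ at $x^*$ gives a bounded value in (2.5). Therefore so does $m_k$. In particular, the third derivatives of the error $u=f-m_k$ are bounded on bounded sets, uniformly in $k$.

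Now interpolate $\nabla u$ along $L_j$ at the $2q-1$ equally spaced points $z_{j,i}$. The data are $O(h_j^{2q-1})$. The remainder involves derivatives of $u$ of order $2q$ and higher, which equal those of $f$. Thus, for each line in (2.5) and at all points of $L_j$ within $O(h_j)$ of $z_j$,

$$\|\nabla u\|\lesssim h_j^{2q-1},\qquad \|\nabla^2u\,t_j\|\lesssim h_j^{2q-2},\qquad |u|\lesssim h_j^{2q}. \tag{2.9}$$

The last estimate follows from the first by integrating from $z_j$.

**Lemma 2.2.** *The iterates converge to $x^*$, and $x_{k+1}=\hat x_k$ for all large $k$. Moreover,*

$$y_k-x^*=o(h_k),\qquad h_{k+1}=o(h_k),\qquad E_{k+1}\asymp h_k,\qquad |\det(t_k,t_{k+1})|\gtrsim1. \tag{2.10}$$

*Proof.* The first condition in (2.7) gives $f(x_k)-f(x_{k+1})\gtrsim\sigma_k\|g_k\|^2$. Hence $x_k\to x^*$ and $\sigma_k\to0$.

By (2.9), $\nabla^2u(x^*)t_j=O(h_j)$ for $j=k-1,k$. Monotonicity gives $h_{k-1},h_k\lesssim\|g_{k-1}\|$, and (2.7) gives $|\det(t_{k-1},t_k)|\ge\sigma_{k-1}$. It follows that $\|\nabla^2u(x^*)\|\lesssim\|g_{k-1}\|^{1/2}\to0$. Since also $\nabla u(z_k)=o(h_k)$, the maps

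$$\xi\mapsto h_k^{-1}\nabla m_k(x^*+h_k\xi)$$

converge to $\xi\mapsto H\xi$ in $C^1$ on bounded sets. Therefore $y_k$ exists for large $k$, and $y_k-x^*=o(h_k)$.

Next we show that $\hat x_k$ exists for large $k$ and that

$$\|\hat x_k-z_k\|\lesssim h_k,\qquad \limsup_{k\to\infty}\frac{\|\hat x_k-z_k\|}{\|x_k-z_k\|}\le1-\frac{\lambda_{\min}}{\lambda_{\max}}. \tag{2.11}$$

Write $x_k=z_k+p_kh_kt_k$ with $p_k>0$. It is enough to consider subsequences along which $t_k\to t$, $(z_k-x^*)/h_k\to z$ and $p_k\to p\in[0,\infty]$. By (2.8), the line $z+\mathbb Rt$ misses the origin. For $x=z_k+sh_kt_k$, the left side of (2.6) divided by $h_k^2$ converges locally uniformly to

$$\pm(\lambda_1-\lambda_2)\;e_1^T(z+st)\;e_2^T(z+st).$$

This polynomial in $s$ has a real zero, and its zeros are simple. Each of them is therefore a limit of rescaled solutions of (2.6). This proves existence and the first part of (2.11), and also the second part when $p=\infty$.

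If $p<\infty$, put $\xi=z+pt\ne0$. Then $t=H\xi/\|H\xi\|$ and $t^THz=0$, so $p=\|H\xi\|/t^THt>0$. The point $\xi-H\xi/\lambda_{\max}$ of the limit line is an eigenvector. It corresponds to the zero $s=p(1-t^THt/\lambda_{\max})$, which completes the proof of (2.11).

The second derivative of $f$ along $L_k$ is $t_k^THt_k+o(1)$ between the points concerned. Hence (2.11) shows that

$$\frac{f(\hat x_k)-f(z_k)}{f(x_k)-f(z_k)}$$

eventually stays below a constant less than one. So $\hat x_k$ passes the first test in (2.7).

We also have $\|\hat x_k-x^*\|\asymp h_k\asymp r_k$, so the angle between $\hat x_k-x^*$ and $L_k$ is bounded away from zero. By (2.6), (2.9) and $y_k-x^*=o(h_k)$, the angle between $\nabla f(\hat x_k)$ and $\hat x_k-x^*$ tends to zero. Thus the second test is eventually passed as well, and the remaining assertions of (2.10) follow. $\square$

We now estimate the error of $y_k$. It turns out to lie almost entirely in one direction. Put

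$$P_k=(h_{k-1}h_{k-2}\cdots h_{k-q+1})^2,\qquad Q_k=h_k^2P_k/h_{k-1}. \tag{2.12}$$

By (2.10), $h_k^{2q-1}\lesssim Q_k$.

**Lemma 2.3.** *For large $k$ there is a number $\mu_k=O(h_kP_k)$ such that*

$$y_k-x^*=\mu_kH^{-1}n_k+O(Q_k). \tag{2.13}$$

*Proof.* Fix $q+4$ equally spaced directions modulo $\pi$. At least four of them make an angle of at least $\pi/(2q+8)$ with each of the last $q$ lines. Let $v$ be a unit vector in one of these directions, let $\|y-x^*\|=O(h_k)$, and put $\chi(s)=u(y+sv)$.

Define $s_j$ by $y+s_jv\in L_j$. Then $|s_k|\lesssim h_k$ and $|s_j|\asymp h_j$ for $j<k$. So $|s_i-s_j|\gtrsim h_j$ for $i\ne j$, by (2.10). With $\Omega_j(s)=\prod_{i\ne j}(s-s_i)^2$, Hermite's formula reads

$$\chi(s)=\sum_j\big(A_j+B_j(s-s_j)\big)\Omega_j(s)+R(s)\prod_j(s-s_j)^2, \tag{2.14}$$

where $A_j=(\chi/\Omega_j)(s_j)$ and $B_j=(\chi/\Omega_j)'(s_j)$. The function $R$ is a divided difference of $\chi$ of order $2q$, so it is bounded together with its first three derivatives. We have $\Omega_j(s_j)\gtrsim h_j^{2q-2}$ and $|\Omega_j'(s_j)/\Omega_j(s_j)|\lesssim1/h_j$. Hence (2.9) gives $A_j=O(h_j^2)$ and $B_j=O(h_j)$.

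Apart from $R$, each term in (2.14) is therefore a product of $2q$ affine factors of bounded slope. For each $j$, two of these factors are $O(h_j)$ at $s=0$. Each differentiation removes at most one factor, so

$$|\chi'(0)|\lesssim h_kP_k,\qquad |\chi'''(0)|\lesssim P_k/h_{k-1}.$$

Four directions determine a cubic form in two variables. Consequently

$$\|\nabla u(y)\|\lesssim h_kP_k,\qquad \|\nabla^3u(y)\|\lesssim P_k/h_{k-1}. \tag{2.15}$$

Expand $t_k^T\nabla u(y_k)$ about the projection of $y_k$ on $L_k$. The constant and linear terms are $O(h_k^{2q-1})$ by (2.9), and the remainder is $O(Q_k)$ by (2.15). Thus $\nabla u(y_k)=\mu_kn_k+O(Q_k)$ with $\mu_k=O(h_kP_k)$. Finally $\nabla f(y_k)=\nabla u(y_k)$, so

$$y_k-x^*=H^{-1}\nabla u(y_k)+O(h_k^2P_k^2),$$

which gives (2.13). $\square$

By (2.6), (2.9) and (2.10), the distance from $y_k$ to $L_{k+1}$ is $O(h_k^{2q-1})$. Lemma 2.3 then gives

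$$h_{k+1}\asymp r_{k+1}\lesssim h_kP_k\,|n_{k+1}^TH^{-1}n_k|+Q_k. \tag{2.16}$$

From (2.2) and (2.10) we have $\tau_k\lesssim h_{k-1}+h_k/h_{k-1}\to0$. The angle between consecutive lines is bounded away from zero, so they lie close to different eigenvectors. Hence $|n_{k+1}^TH^{-1}n_k|\lesssim\tau_k+\tau_{k+1}$. We substitute this in (2.16) and absorb the term $P_kh_{k+1}$ into the left side. The result is

$$h_{k+1}\lesssim h_kP_k\max(h_{k-1},\,h_k/h_{k-1}). \tag{2.17}$$

For a sufficiently large constant $M$ and all large $k$, the numbers $v_k=-\ln(Mh_k)$ are positive and satisfy

$$v_{k+1}\ge\min(v_k+3v_{k-1},\ 2v_k+v_{k-1})+2\sum_{i=2}^{q-1}v_{k-i}. \tag{2.18}$$

Let $\theta_q$ be the unique positive root of

$$p=1+\frac3p+2\sum_{i=2}^{q-1}p^{-i}. \tag{2.19}$$

Since $\theta_q>2$, we have $2+1/\theta_q>1+3/\theta_q$. Induction in (2.18) now yields $v_k\ge c\,\theta_q^k$ for some $c>0$ and all large $k$. The roots $\theta_q$ increase with $q$. Their limit solves $p=1+3/p+2/(p^2-p)$, that is, $(p+1)(p^2-3p+1)=0$. Since $E_{k+1}\asymp h_k$, we have proved the following result.

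**Theorem 2.1.** *Let $f$ be admissible and $q\ge2$. From every initial point, Algorithm 2.1 decreases $f$ strictly in each iteration and converges to $x^*$ with R-order at least $\theta_q$. The numbers $\theta_q$ increase to $(3+\sqrt5)/2$ as $q\to\infty$.*

Table 1. The roots of (2.19)

| $q$ | 2 | 3 | 4 | 5 | 6 | limit |
|---|---|---|---|---|---|---|
| $\theta_q$ | 2.303 | 2.512 | 2.580 | 2.604 | 2.613 | 2.618 |

## 3. A Lower Bound for All Stepsizes

Fix a stepsize rule and a point $x_1\ne0$. Let $f_0$ be an admissible function with minimizer $0$ such that

$$\lambda_1/\lambda_2\notin\{1/2,\,1,\,2\},\qquad f_{112}f_{122}\ne0. \tag{3.1}$$

An analytic example, for any small $\epsilon_0>0$, is

$$f_0(\xi,\eta)=\tfrac12(\xi^2+3\eta^2)+\epsilon_0\,\xi\eta(\xi+\eta)\,e^{-\xi^2-\eta^2}. \tag{3.2}$$

After each iteration we perturb the function so that its minimizer moves away from the new search line, while the data on the old lines stay unchanged. Estimate (2.16) suggests that a rule can gain by making either $r_k$ or $\tau_k$ small. Inequality (2.3) prevents it from doing both, and the construction has to deal with each possibility.

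We choose, in this order, small constants $\delta$ and $\epsilon$ and large constants $C_0$ and $B_0$. Every function below differs from $f_0$ by at most $\epsilon$ in $C^4(\mathbb R^2)$. For small $\delta$ and $\epsilon$, such functions are admissible, satisfy (3.1) uniformly, and have $\|x^*\|\le\delta/2$. Moreover, the proof of Lemma 2.1 applies to them with uniform constants at every iterate in the disc $D=\{\|x\|\le\delta\}$.

In this section, $C$ and the constants implied by $O(\cdot)$ and $\lesssim$ depend only on $f_0$. The letter $K$ denotes various factors of the form $\exp(C'k^2)$, where $C'$ may also depend on $\delta$, $\epsilon$ and $C_0$.

**The perturbations.** Write $L_j=\{n_j^Tx=d_j\}$ and define

$$\ell_j(x)=\frac{n_j^Tx-d_j}{\max(1,|d_j|)},\qquad \Pi_k(x)=e^{-\|x\|^2}\,\ell_1(x)\cdots\ell_k(x). \tag{3.3}$$

When no argument is shown, these functions and their derivatives are evaluated at the minimizer of the function under consideration. Thus $|\ell_j|\le\min(2,r_j)$, and $|\ell_j|=r_j$ if $L_j$ meets $D$.

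To start, let $v$ be a unit vector orthogonal to $x_1$. Adding a small multiple of $(v^Tx)\|x\|^2e^{-\|x\|^2}$ to $f_0$, we obtain a function $f_1$ within $\epsilon/2$ of $f_0$ whose minimizer $0$ does not lie on its first search line $L_1$.

At stage $k$ we have a function $f_k$ whose minimizer lies on none of $L_1,\dots,L_k$. The rule, applied to $f_k$, chooses $x_{k+1}\in L_k$, and this determines $L_{k+1}$. We select $f_{k+1}$ from the family

$$f_k+c\,\psi\,\Pi_k^2,\qquad 0\le c\le\gamma_k=e^{-C_0k^2}, \tag{3.4}$$

where $\psi$ is an affine function with coefficients bounded by $C$. The added term and its gradient vanish on $L_1,\dots,L_k$. So all members of the family produce the same $x_1,\dots,x_{k+1}$ and the same $L_1,\dots,L_{k+1}$.

The $C^4$ norm of $\psi\Pi_k^2$ is at most $\exp(Ck^2)$. For large $C_0$, all our functions therefore stay within $\epsilon$ of $f_0$. The sum of the perturbations also converges uniformly on bounded subsets of $\mathbb C^2$. Hence $f=\lim f_k$ exists, $f-f_0$ is entire, and the rule applied to $f$ generates exactly the points $x_k$ of the construction.

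A dot denotes the derivative with respect to $c$. We have

$$\dot x^*=-H^{-1}\nabla(\psi\Pi_k^2),\qquad \|\dot x^*\|\le C^k\min_{1\le j\le k}|\ell_j|. \tag{3.5}$$

Let $a_j$ be the value of $-\ln|\ell_j|$ for the function $f_j$, and let $S_k=a_1+\dots+a_k$. By (3.5), stage $k$ changes $\ln|\ell_j|$ by at most $\gamma_kC^k$ for $j\le k$. Thus, for large $C_0$,

$$\tfrac12e^{-a_j}\le|\ell_j|\le2e^{-a_j} \tag{3.6}$$

holds throughout all stages $k\ge j$, and also for the limit $f$.

**Lemma 3.1.** *At every stage one can choose $\psi$ and $c$ so that $|\ell_{k+1}|\ge e^{-2S_k}/K$.*

*Proof.* If $|d_{k+1}|>1$, then $|\ell_{k+1}|\ge1/2$ and we take $c=0$. Otherwise let $\bar x$ be the minimizer of $f_k$, let $\bar H$ be its Hessian there, and put $\psi(x)=n_{k+1}^T\bar H(x-\bar x)$. By (3.5) and (3.6), $|\psi|\,\|\nabla\ln|\Pi_k|\|\le\gamma_kC^k$ throughout the family, and this is small. Hence

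$$\dot\ell_{k+1}=-\Pi_k^2\;n_{k+1}^TH^{-1}\big(\bar Hn_{k+1}+2\psi\nabla\ln|\Pi_k|\big)\le-\tfrac12\Pi_k^2.$$

One of the values $c=0$ and $c=\gamma_k$ has the required property. $\square$

This lemma alone bounds the order by 3. To reach $\theta$ we must also control the direction in which the minimizer can be moved. Put

$$w_k=\frac{\nabla\Pi_k}{\Pi_{k-1}}=\nabla\ell_k+\ell_k\nabla\ln|\Pi_{k-1}|,\qquad \omega_k=\min_{i=1,2}|e_i^Tw_k|. \tag{3.7}$$

For a parameter $B\ge B_0$, let $\beta_k=Bk\theta^{k-1}$ and $b_k=\theta\beta_k$. We maintain the following two properties of $f_k$:

$$a_j\le b_j\quad(1\le j\le k), \tag{3.8}$$

$$a_{k-1}\ge2\beta_{k-1}\ \text{ and }\ a_k\ge1.8\beta_k\quad\Longrightarrow\quad\omega_k\ge e^{-\varphi\beta_k}. \tag{3.9}$$

**Lemma 3.2.** *Suppose that $k\ge3$, that $x_k,x_{k+1}\in D$, and that (3.8) and (3.9) hold with some $B\ge B_0$. Then $f_{k+1}$ can be chosen so that they hold for $k+1$ with the same $B$.*

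*Proof.* Write $\beta=\beta_k$. The definitions give

$$b_{k-1}=\beta-B\theta^{k-1},\qquad \beta_{k+1}=\theta\beta+B\theta^k,\qquad b_{k+1}=\theta^2\beta+B\theta^{k+1}. \tag{3.10}$$

Summing geometric series in (3.8), we get

$$a_k\le\theta\beta,\qquad S_{k-1}\le\varphi\beta,\qquad S_{k-2}\le\beta/\varphi. \tag{3.11}$$

For each fixed $s>0$, a factor $K\exp(-sB\theta^k)$ is as small as we wish, uniformly in $k$, once $B_0$ is large. We use this without further mention. There are three cases:

(A) $a_k<2\beta$ and $2S_k\le\theta^2\beta$;

(B) $a_k\ge2\beta$;

(C) $a_k<2\beta$ and $2S_k>\theta^2\beta$.

In cases (A) and (C), property (3.9) for $k+1$ is vacuous. In case (A), Lemma 3.1 and (3.10) give $a_{k+1}\le b_{k+1}$, which settles that case.

In case (C), since $\theta^2/2>3.427$, the bounds (3.11) imply

$$a_k>1.8\beta,\qquad S_{k-1}>1.4\beta,\qquad a_{k-1}>0.8\beta>2\beta_{k-1}. \tag{3.12}$$

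So $a_k\ge1.8\beta$ in both remaining cases. In both we take $\psi=1$. The estimates below hold for all $c\in[0,\gamma_k]$.

*Motion of the minimizer and of the eigenvectors.* Put $P=\Pi_{k-1}^2$ and $w^{(i)}=e_i^Tw_k$. By (3.6) and (3.8), the gradient and the Hessian of $\ln|\Pi_{k-1}|$ have norms at most $Ke^{b_{k-1}}$ and $Ke^{2b_{k-1}}$. Let $\nu=Kr_ke^{b_{k-1}}$ with a sufficiently large factor $K$. This number is small, because $\nu\le Ke^{-0.8\beta}$. Then

$$w_k=n_k+O(\nu),\qquad \dot x^*=-2\ell_kP\,H^{-1}w_k,\qquad \dot w_k=O(\nu P). \tag{3.13}$$

We also have $\|\Pi_k\nabla^2\Pi_k\|\lesssim\nu P$, so

$$\dot H=\nabla^2(\Pi_k^2)+O(\|\dot x^*\|)=2P\big(w_kw_k^T+O(\nu)\big).$$

Differentiating $He_1=\lambda_1e_1$ gives

$$\dot e_1=2P\,\frac{w^{(1)}w^{(2)}+O(\nu)}{\lambda_1-\lambda_2}\,e_2, \tag{3.14}$$

and the same holds with the indices exchanged. In particular,

$$\dot w^{(i)}=O(P),\qquad \dot\ell_k/\ell_k=O(P). \tag{3.15}$$

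*A lower bound for $\omega_k$.* In case (B) we have $E_k\ge r_{k-1}\ge\frac12e^{-b_{k-1}}$ and $r_k\le2e^{-2\beta}$. By (3.10), both $r_k/E_k^2$ and $\nu e^{b_{k-1}}$ are at most $K\exp(-2B\theta^{k-1})$. Hence (2.3) gives $\tau_k\gtrsim e^{-b_{k-1}}$, and (3.13) gives $\omega_k\gtrsim e^{-b_{k-1}}$. Consequently

$$\omega_k\ge e^{-\beta},\qquad \nu\le\delta\omega_k\qquad\text{in case (B)}. \tag{3.16}$$

In case (C), (3.12) allows us to apply (3.9) at $c=0$. It also gives $P\le Ke^{-2.8\beta}$. By (3.15),

$$\omega_k\ge\tfrac12e^{-\varphi\beta}\qquad\text{in case (C)}. \tag{3.17}$$

Now $P\ge e^{-2\varphi\beta}/K$ by (3.11), and $\theta+2\varphi+1=2+3\varphi=\theta^2$. Therefore in both cases

$$r_kP\,\omega_k\ge e^{-\theta^2\beta}/K. \tag{3.18}$$

*Moving the minimizer away from $L_{k+1}$.* If $r_{k+1}>e^{-1.8\beta_{k+1}}$ for some $c$, then this $c$ gives both properties for $k+1$. We may therefore assume that $r_{k+1}\le e^{-1.8\beta_{k+1}}$ for all $c$. Then

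$$r_{k+1}/E_{k+1}\le r_{k+1}/r_k\le2e^{-0.8\theta\beta}\le2e^{-2\beta}, \tag{3.19}$$

and (2.2) gives $\tau_{k+1}\lesssim E_{k+1}+e^{-2\beta}\lesssim\delta$. We label and orient the eigenvectors, continuously in $c$, so that $n_{k+1}=e_2+O(\tau_{k+1})$.

We claim that $\tau_{k+1}\lesssim\delta|w^{(2)}|$. This is clear if $|w^{(2)}|\ge1/2$. Otherwise $|n_k^Tn_{k+1}|\le3/4$. The lines $L_k$ and $L_{k+1}$ meet at $x_{k+1}$, so

$$E_{k+1}\lesssim r_k+r_{k+1}\lesssim e^{-1.8\beta}.$$

Then $\tau_{k+1}\lesssim e^{-1.8\beta}\le\delta\omega_k$ by (3.16) or (3.17), since $\varphi<1.8$. This proves the claim.

From the claim and (3.13) we obtain

$$\dot\ell_{k+1}=-\frac{2\ell_kP\,w^{(2)}}{\lambda_2}\,(1+O(\delta)). \tag{3.20}$$

For small $\delta$, (3.18) shows that $\ell_{k+1}$ is monotone in $c$, with $|\dot\ell_{k+1}|\ge e^{-\theta^2\beta}/K$. By (3.10), the set of $c$ for which $|\ell_{k+1}|<e^{-b_{k+1}}$ has measure at most $K\exp(-B\theta^{k+1})<\gamma_k/3$. This settles case (C).

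*Securing (3.9) in case (B).* By (3.7),

$$w_{k+1}=n_{k+1}+(\ell_{k+1}/\ell_k)\,w_k.$$

Thus $e_2^Tw_{k+1}=1+O(\delta)$, and it remains to control

$$W=e_1^Tw_{k+1}=e_1^Tn_{k+1}+(\ell_{k+1}/\ell_k)\,w^{(1)}.$$

By (3.15) and (3.19),

$$\dot W=\dot e_1^Tn_{k+1}+(\dot\ell_{k+1}/\ell_k)\,w^{(1)}+O(Pe^{-2\beta}).$$

We have $|w^{(1)}w^{(2)}|\ge\omega_k/2$, and (3.16) bounds both $\nu$ and $e^{-2\beta}$ by $\delta\omega_k$. Substituting (3.14) and (3.20), we find

$$\dot W=2P\,w^{(1)}w^{(2)}\left(\frac1{\lambda_1-\lambda_2}-\frac1{\lambda_2}+O(\delta)\right). \tag{3.21}$$

By (3.1), the bracket is bounded away from zero when $\delta$ is small. Since $2\varphi+1=\varphi\theta$, it follows that $|\dot W|\ge e^{-\varphi\theta\beta}/K$. By (3.10), the set of $c$ for which $|W|<e^{-\varphi\beta_{k+1}}$ has measure at most $K\exp(-\varphi B\theta^k)<\gamma_k/3$.

Any $c\in[0,\gamma_k]$ outside these two small sets gives (3.8) and (3.9) for $k+1$. $\square$

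We can now complete the construction. Call stage $k$ exceptional if $k\le2$, or if $x_k$ or $x_{k+1}$ lies outside $D$. At such a stage we use Lemma 3.1. We then increase $B$, whose initial value is $B_0$, until (3.8) holds for $k+1$ and $a_{k+1}<1.8\beta_{k+1}$. The last inequality makes (3.9) vacuous for $k+1$. At every other stage we use Lemma 3.2.

If there are infinitely many exceptional stages, then infinitely many iterates lie outside $D$, so the iterates do not converge to the minimizer of $f$. Otherwise $B$ is eventually constant, and (3.6) and (3.8) give $E_{k+1}\ge r_k\ge\frac12e^{-b_k}$ for all $k$. We have proved the following theorem.

**Theorem 3.1.** *Let $f_0$ be admissible, with minimizer $0$, and let it satisfy (3.1). For every stepsize rule, every $x_1\ne0$ and every $\epsilon>0$ there is an admissible function $f$, with $f-f_0$ entire and $\|f-f_0\|_{C^4(\mathbb R^2)}\le\epsilon$, for which the following holds. The iterates never reach the minimizer $x^*$ of $f$. Either they do not converge to $x^*$, or there is a constant $B$ such that*

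$$\|x_{k+1}-x^*\|\ge\tfrac12\exp(-Bk\,\theta^k)\qquad\text{for all }k\ge1. \tag{3.22}$$

Inequality (3.22) contradicts (1.3) for every $p>\theta$. Algorithm 2.1 is a stepsize rule, and the function (3.2) is analytic. The two theorems therefore combine as follows.

**Theorem 3.2.** *The supremum of the R-orders that a stepsize rule can guarantee for all admissible functions and all initial points is $(3+\sqrt5)/2$. It remains the same if only monotone rules, or only analytic admissible functions, are considered.*

## 4. Discussion

We have found the limit to which the two-dimensional termination result of Yuan (2006) extends to admissible functions. By Theorem 3.1 and example (3.2), every rule loses finite termination under some arbitrarily small analytic perturbation of a quadratic. Any order below $(3+\sqrt5)/2$ can be kept, and monotonicity costs nothing in this respect. The order is counted per iteration, in exact arithmetic and with exact line searches. We make no claim about efficiency per function evaluation, and we have not tested Algorithm 2.1 numerically.

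The value $\theta$ depends on the steepest descent direction, and not only on the available information. To see this, take $x_{k+1}=z_k$ and search next along $y_k-z_k$ whenever the cosine of its angle with $-g_{k+1}$ is at least $\sigma_k$. Otherwise search along $-g_{k+1}$, and in either case let $t_{k+1}$ denote the unit direction of the new line. This angle test gives convergence and $|\det(t_k,t_{k+1})|\ge\sigma_k$. As in Lemma 2.2 we get $y_k-x^*=o(h_k)$, so the new direction is eventually always used and $h_{k+1}=o(h_k)$. The proof of Lemma 2.3 then applies unchanged. Since $z_k-x^*=\pm h_kH^{-1}n_k+O(h_k^2)$, it yields $h_{k+1}\lesssim Q_k$. Already for $q=3$ the order is at least the positive root of $p^3=2p^2+p+2$, which is about $2.659$ and exceeds $\theta$.

The lower bound carries over to more than two variables, by adding a quadratic in the extra variables and starting them at their optimal values. We do not know the best order in three or more dimensions, or in two dimensions when the eigenvalues of $H$ coincide. It would also be interesting to find the best order when only one gradient may be evaluated in each iteration.
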